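# The Price of Truthfulness in Generative Models of Huge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Livni-Navon and Reingold showed that a graph on $2^n$ vertices has a small generative model that is indistinguishable from it, and that the model can be made *truthful* to the number of edges. We determine how far this extends, for distinguishers that read one random entry of the adjacency matrix and models whose entries are computed by circuits.

We prove that polynomial-size truthful models exist for all NP graph properties if and only if $\mathsf{NEXP}\subseteq\mathsf{P/poly}$. The equivalence already holds for $K_t$-freeness, cut distinguishers, and error $t^{-1-\eta}$, where $t$ is a parameter and $\eta>0$ is any constant. The exponent is sharp: error $1/(t-1)+\varepsilon$ is always achievable in polynomial size, and a bound on the chromatic number can be preserved with any inverse-polynomial error.

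We also prove a dichotomy for a fixed forbidden graph $F$ with at least one edge. Assuming that promise-BPP equals promise-P, $F$-free graphs have polynomial-size $F$-free models exactly when $F$ is bipartite. For every other $F$, including the triangle, size $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$ is necessary infinitely often.

## 1 Introduction

A regularity lemma replaces a complicated object by a simple one that a given family of tests cannot tell apart from it. Frieze and Kannan [FK99] do this for graphs and cuts. Trevisan, Tulsiani and Vadhan [TTV09] do it for arbitrary tests, with a substitute that is only polynomially more complex than the tests.

Hu, Livni-Navon and Reingold [HLR23] view the substitute as a generative model of a single huge object. Following Goldreich, Goldwasser and Nussboim [GGN10], they also ask that it be *truthful*: every generated object should exactly satisfy a global property of the target. They achieve this, with polynomial overhead, for the support size of a function and for the edge count or common out-degree of a dense graph.

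When the target is the uniform distribution on graphs, much richer properties can be preserved, including the asymptotic clique number and chromatic number [GGN10]. We show that for a single target graph these two parameters behave very differently (Table 1).

| What is preserved? | Error | Size of the model |
|---|---|---|
| Number of edges [HLR23] | $\varepsilon$ | polynomial |
| $k$-colorability, any $k$ | $\varepsilon$ | polynomial |
| $K_t$-freeness | $1/(t-1)+\varepsilon$ | polynomial |
| $K_t$-freeness, $t=\mathrm{poly}(n)$ | $t^{-1-\eta}$ | $2^{\Omega(n)}$ (†) |
| $F$-freeness, $F$ bipartite | $\varepsilon$ | polynomial |
| $F$-freeness, $F$ not bipartite | $2^{-\Theta(\sqrt n)}$ | $2^{\Omega(n)}$ (†) |

*Table 1: Truthful models of graphs on $2^n$ vertices. Entries marked (†) are worst-case lower bounds that hold for infinitely many $n$ under Hypothesis H below.*

### 1.1 Overall Goal: A Truthful Regularity Lemma

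Let $G^*$ be a graph on $N=2^n$ vertices with a property $\mathcal P$. Let $\mathcal D$ be a class of distinguishers of circuit size at most $W$, each reading one random entry of the adjacency matrix. We say that $\mathcal P$ **has polynomial truthful models** if, for all such $G^*$ and $\mathcal D$ and all $\varepsilon$, some distribution over graphs in $\mathcal P$ is $\varepsilon$-indistinguishable from $G^*$ and has size $\mathrm{poly}(n,W,1/\varepsilon)$. Here the size is that of a circuit computing adjacency from a random seed and two vertices.

This definition asks only that the model exist. Our lower bounds therefore apply even to learners that know $G^*$ and have unlimited time. Our upper bounds are existence statements and do not supply efficient learners.

### 1.2 Our Results

#### Preserving the Clique Number Is as Hard as Preserving Any NP Property

**Theorem 1.1.** *Fix $\eta>0$. The following are equivalent.*

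1. *$\mathsf{NEXP}\subseteq\mathsf{P/poly}$.*
2. *Every NP graph property has polynomial truthful models. The property may have an integer parameter $t$, in which case the size is also polynomial in $\log t$.*
3. *For all $t\ge3$, every $K_t$-free graph has, against every class of cuts of circuit size $W$, a $K_t$-free model with error $t^{-1-\eta}$ and size $\mathrm{poly}(n,W,t)$.*

In particular, any unconditional superpolynomial lower bound for an NP property would prove $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$. For quantitative bounds we use the following assumption.

**Hypothesis H.** For some $\delta>0$, $\mathsf{NTIME}(2^m)\not\subseteq\mathsf{MATIME}(2^{\delta m})$.

By the nondeterministic time hierarchy, H holds if promise-BPP equals promise-P. Hence it holds if $\mathsf E$ requires circuits of exponential size [IW97].

**Theorem 1.2.** *Assume H and fix $\eta>0$. For infinitely many $n$ there are $t=\mathrm{poly}(n)$, a $K_t$-free graph on $2^n$ vertices, and $\mathrm{poly}(n)$ cuts of circuit size $\mathrm{poly}(n)$, such that every $K_t$-free model with error $t^{-1-\eta}$ has size $2^{\Omega(n)}$.*

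#### A Dichotomy for Forbidden Subgraphs

**Theorem 1.3.** *Let $F$ be a fixed graph with at least one edge.*

1. *If $F$ is bipartite, then $F$-freeness has polynomial truthful models.*
2. *Suppose that $F$ is not bipartite and H holds. For infinitely many $n$ there are $\varepsilon=2^{-\Theta(\sqrt n)}$, an $F$-free graph on $2^n$ vertices, and at most $1/\varepsilon$ cuts of circuit size $\mathrm{poly}(n)$, such that every $F$-free model with error $\varepsilon$ has size*
$$2^{\Omega(n)}=(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}.$$

In both lower bounds the cuts can be audited by enumeration. So [HLR23, Theorem 3.2] learns a model in time $\mathrm{poly}(n,1/\varepsilon)$ when truthfulness is not required. When it is required, storing the entire target is optimal up to a polynomial.

The implementations of [HLR23] need only *sample* random entries. Our lower bounds extend to such samplers under stronger assumptions. Statement 3 of Theorem 1.1 for samplers implies $\mathsf{NEXP}=\mathsf{PSPACE}$. Theorems 1.2 and 1.3 hold for samplers if $\mathsf{MATIME}$ is replaced by $\mathsf{SPACE}$ in H.

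#### What Remains Possible

**Theorem 1.4.** *The following hold unconditionally, with bounds independent of $k$ and $t$.*

1. *$k$-colorability has polynomial truthful models.*
2. *Every graph has a $K_t$-free model with error $1/(t-1)+\varepsilon$ and size $\mathrm{poly}(n,W,1/\varepsilon)$.*
3. *Against cuts, every $K_t$-free graph has a $K_t$-free model with error $\varepsilon$ and size $2^{O(1/\varepsilon^2)}\mathrm{poly}(n,W)$.*

Thus, under H, the error threshold for polynomial-size $K_t$-free models is $t^{-1}$ up to a factor $t^{o(1)}$. For triangles and cuts, a gap remains between our quasi-polynomial lower bound and the exponential upper bound.

#### The Idea of the Lower Bounds

A coloring assigns labels to vertices, and nearly optimal labels can be computed from a small sample. A forbidden subgraph instead constrains *pairs* of vertices. We use this to place a sparse, exponentially large constraint system inside a dense graph, representing each variable by many parallel edges.

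Our host graph has copies of the forbidden pattern only where two represented variables conflict. Its edge relation is also simple enough that a few cuts force any model to contain nearly all of its auxiliary edges. A truthful model must therefore nearly solve the constraint system. We take this system from a PCP, so that a small model yields a small circuit for a convincing proof of an $\mathsf{NEXP}$ statement.

### 1.3 Related Work

The impossibility results of [HLR23] concern entry access, distinguishers stronger than the model, and unlearnable classes. None of them separates truthful from unrestricted models. Neither do the black-box lower bounds for simulators in [LTW11, CCL18], which are polynomial in $1/\varepsilon$ for Boolean targets.

The closest hardness result we know is by Alon, Shapira and Sudakov [ASS09]. They show that the distance to $F$-freeness, for non-bipartite $F$, is NP-hard to approximate within $N^{2-\delta}$ edges. At that accuracy the whole graph has size $\mathrm{poly}(1/\varepsilon)$, whereas our question needs $\varepsilon=N^{-o(1)}$.

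Fox and Zhao [FZ22] show that an approximate triangle-free homomorphic image may need $\exp((1/\varepsilon)^{\Omega(\log(1/\varepsilon))})$ vertices. This does not bound model size, since their graphs themselves have circuits of size $\mathrm{polylog}\,N$. Local repair [AT10] and distance estimation [CS26] concern related tasks, measured in queries to a given graph.

We borrow several ideas. The sphere construction is due to Behrend [Beh46] and its use in graphs to Ruzsa and Szemerédi [RS78]. The passage to general $F$ through its core follows Alon [Alo02], who proved the analogous dichotomy for property testing. Step 1 of our reduction adapts the reductions of [Kar72, PY91]. Ullman and Vadhan [UV11] earlier used PCPs to extract hard witnesses from synthetic data that match simple statistics. Our upper bounds combine the minimax argument presented in [TTV09] with easy witnesses [IKW02] and the sampling method of Goldreich, Goldwasser and Ron [GGR98].

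## 2 Preliminaries

**Graphs and distinguishers.** Graphs are simple and undirected, and we identify them with their adjacency functions. For functions on $V\times V$, write $\langle f,f'\rangle=\mathbb E_{u,v}[f(u,v)f'(u,v)]$.

A distinguisher is a function $D:V\times V\to\{0,1\}$. It accepts a random entry $(u,v,H(u,v))$ if $D(u,v)=H(u,v)=1$. The advantage of any deterministic one-sample test is a difference of two advantages of this form. A *cut* is a distinguisher $\mathbf 1_{U\times U'}$.

**Models.** A model is a distribution over graphs $H$. It has *error* $\varepsilon$ for $G^*$ against $\mathcal D$ if
$$|\mathbb E\langle D,H\rangle-\langle D,G^*\rangle|\le\varepsilon\qquad\text{for all }D\in\mathcal D.$$
It is *truthful* for $\mathcal P$ if its support lies in $\mathcal P$. It has *size* $s$ if a circuit of size $s$ computes $H(u,v)$ from $u$, $v$ and a uniform seed that determines $H$.

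A *sampler* takes the seed and fresh coins, and outputs $(u,v,H(u,v))$ for uniform $u,v$. This is an ordinary implementation in the sense of [HLR23].

Random oracles add no power here. A circuit of size $s$ makes at most $s$ queries, each of length at most $s$. Replacing its oracle by an $s$-wise independent function therefore preserves both error and truthfulness, at polynomial cost.

**Tools.** We use three published results.

**Lemma 2.1** ([BV14]). *Let $L\in\mathsf{NTIME}(2^m)$. From $x\in\{0,1\}^m$ one can compute in polynomial time a 3CNF $\Phi$ on $q=\mathrm{poly}(m)$ variables and maps $Q_1,\dots,Q_q:\{0,1\}^r\to\{0,1\}^r$, where $r=\Theta(m)$. Each output bit of each $Q_i$ is a constant, an input bit, or a negated input bit. Say that a proof $\Pi:\{0,1\}^r\to\{0,1\}$ is accepted on $z$ if $\Phi(\Pi(Q_1(z)),\dots,\Pi(Q_q(z)))=1$. If $x\in L$, some proof is accepted on every $z$. Otherwise every proof is accepted on at most a third of all $z$.*

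We call a proof *convincing* if it is accepted on at least two thirds of all $z$.

**Lemma 2.2** ([IKW02]; see also [Wil13]). *$\mathsf{NEXP}\subseteq\mathsf{P/poly}$ if and only if $\mathsf{NEXP}=\mathsf{MA}$. In that case, for every exponential-time verifier, every accepted input has a witness that is a prefix of the truth table of a polynomial-size circuit.*

**Lemma 2.3** ([Erd64]). *For all $k,h$ there is $c>0$ such that, for all large $b$, every subset of $[b]^k$ of density at least $b^{-c}$ contains a product of $k$ sets of size $h$.*

## 3 Constructing Truthful Models

Our upper bounds rest on the following standard lemma.

**Lemma 3.1.** *Let $k=\lceil4/\varepsilon^2\rceil$. Suppose that for every average $w$ of $k$ functions from $\mathcal D\cup-\mathcal D$, some $H\in\mathcal P$ of circuit size at most $s$ satisfies $\langle w,H\rangle\ge\langle w,G^*\rangle-\zeta$. Then $G^*$ has a truthful model with error $\zeta+\varepsilon$ and size $\mathrm{poly}(n,W,s,1/\varepsilon)$.*

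*Proof.* Let $\bar w$ be a convex combination of $\mathcal D\cup-\mathcal D$. Sampling $k$ terms shows that some such average $w$ has $\mathbb E_{u,v}|w-\bar w|\le k^{-1/2}\le\varepsilon/2$. The corresponding $H$ satisfies $\langle\bar w,H-G^*\rangle\ge-\zeta-\varepsilon/2$. By the minimax theorem, some distribution over these graphs has error $\zeta+\varepsilon/2$.

By Hoeffding's inequality, the uniform distribution over some list of $O(\varepsilon^{-2}\log(2|\mathcal D|))$ samples has error $\zeta+\varepsilon$. We take the length of the list to be a power of two and let the seed select an entry. Finally, $\log|\mathcal D|\le\mathrm{poly}(n,W)$. ∎

### 3.1 NP Properties

*Proof of $1\Rightarrow2\Rightarrow3$ in Theorem 1.1.* Consider inputs consisting of $1^n$, the parameter $t$, circuits describing $w$, and a rational number $\theta$. A witness is the adjacency matrix of a graph $H$ with $\langle w,H\rangle\ge\theta$, followed by a certificate that $H$ has the property. This defines an exponential-time verifier.

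For $\theta=\langle w,G^*\rangle$ a witness exists. By Lemma 2.2, one exists in which $H$ has a polynomial-size circuit. Lemma 3.1 with $\zeta=0$ gives Statement 2, and Statement 3 is a special case. ∎

### 3.2 Colorings, Cliques and Bipartite Subgraphs

*Proof of Theorem 1.4.* We verify the hypothesis of Lemma 3.1 and then rescale $\varepsilon$. We may symmetrize $w$. Let $w^+=\max(w,0)$ off the diagonal and $w^+=0$ on it. For a coloring $\chi$, define
$$\mathrm{cost}(\chi)=\mathbb E_{u,v}\big[w^+(u,v)\,\mathbf 1[\chi(u)=\chi(v)]\big].$$
Let $H_\chi$ consist of the pairs with $w^+>0$ and different colors. Then $\langle w,H_\chi\rangle=\mathbb E w^+-\mathrm{cost}(\chi)$.

We claim that every $k$-coloring can be replaced by one of circuit size $\mathrm{poly}(n,W,1/\varepsilon)$ whose cost is larger by at most $\varepsilon$. We may assume $k\le N$. Let $p$ be the least power of two that is at least $4/\varepsilon$, and let $h=\lceil64/\varepsilon^2\rceil$. If $N\le p$, use a table. Otherwise split $V$ into $p$ equal intervals and recolor them one at a time, as follows.

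For the current coloring $\chi$, put $f_v(a)=\mathbb E_u[w^+(u,v)\mathbf 1[\chi(u)=a]]$. Estimate it by $\hat f_v(a)$ from a common sample of $h$ vertices. The variances sum over $a$ to at most $1/h$, so $\mathbb E\max_a|\hat f_v(a)-f_v(a)|\le h^{-1/2}$. Give each $v$ in the interval a color minimizing $\hat f_v$.

The cost is a quadratic form in the color indicators. The linear part of its change has expectation at most $4/(p\sqrt h)$, and the quadratic part is at most $2/p^2$. Fix a sample achieving the sum of these bounds. Over all intervals, the increase is at most $4/\sqrt h+2/p\le\varepsilon$. The circuit stores each sample with its colors at that stage, and one color absent from the sample if there is one. This proves the claim.

For Part 1, a proper coloring $\chi^*$ of $G^*$ satisfies $\langle w,G^*\rangle\le\mathbb E w^+-\mathrm{cost}(\chi^*)$. For Part 2, we have $\langle w,G^*\rangle\le\mathbb E w^+$, and a random $(t-1)$-coloring has expected cost at most $1/(t-1)$. In both cases, apply the claim and use $H_\chi$.

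For Part 3, the sides of the cuts in $w$ partition $V$ into $2^{O(1/\varepsilon^2)}$ cells. Refine by $O(1/\varepsilon)$ intervals so that each cell is a singleton or has measure at most $\varepsilon$. Choose a random representative of each cell, and join $u,v$ if their representatives are adjacent in $G^*$. The resulting graph $H$ maps homomorphically to $G^*$, so it is $K_t$-free. It has the required circuit size. Densities between distinct cells are preserved in expectation, so $\mathbb E\langle w,H\rangle\ge\langle w,G^*\rangle-\varepsilon$. ∎

*Proof of Theorem 1.3, Part 1.* By Lemma 2.3 with $k=2$, large $F$-free graphs have density at most $N^{-c}$. So either the empty graph has error at most $\varepsilon$, or $N\le\mathrm{poly}(1/\varepsilon)$ and we can store $G^*$. ∎

## 4 Impossibilities

All our lower bounds follow from one unconditional reduction.

**Theorem 4.1.** *Fix $L\in\mathsf{NTIME}(2^m)$, and fix either (a) a constant $\eta>0$ or (b) a non-bipartite graph $F$. For every sufficiently long $x\in L$, of length $m$, there are a graph $G^*$ on $2^n$ vertices with $n=\Theta(m)$, an error $\varepsilon$, and at most $1/\varepsilon$ cuts of circuit size $\mathrm{poly}(m)$, such that:*

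- *in case (a), $G^*$ is $K_t$-free for some $t=\mathrm{poly}(m)$, and $\varepsilon=t^{-1-\eta}$;*
- *in case (b), $G^*$ is $F$-free, and $\varepsilon=2^{-\Theta(\sqrt m)}$.*

*Moreover, every model with error $\varepsilon$ that is truthful for the respective property has in its support a graph $H$ such that a $\mathrm{poly}(m)$-size circuit with oracle $H$ computes a convincing proof for $x$.*

We first derive the announced results from Theorem 4.1, and then prove it in four steps.

*Proof of the remaining parts of Theorems 1.1–1.3.* Suppose that for all sufficiently long $x\in L$ the target has a truthful model of size at most $s(m)$. Fixing the seed gives a circuit for $H$, and hence a circuit of size $\mathrm{poly}(m,s)$ for a convincing proof. Merlin can send this circuit, and Arthur can run the verifier of Lemma 2.1. Thus $L\in\mathsf{MATIME}(\mathrm{poly}(m,s))$.

Statement 3 of Theorem 1.1 therefore gives $\mathsf{NTIME}(2^m)\subseteq\mathsf{MA}$. By padding, $\mathsf{NEXP}=\mathsf{MA}$, and Lemma 2.2 gives Statement 1.

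For Theorem 1.2 and Part 2 of Theorem 1.3, let $L$ witness H. For a small enough $c>0$, infinitely many of the targets have no truthful model of size $2^{cm}$.

If the model only has a sampler of size $s$, then $H$ has a nondeterministic circuit of size $O(s+n)$, which guesses coins that produce $(u,v,1)$. We can enumerate all such circuits and all oracle circuits, and test the resulting proofs, in space $\mathrm{poly}(m,s)$. This gives the statements about samplers. ∎

### 4.1 Step 1: From Proofs to Conjunctions

Let $X=\{0,1\}^r$.

**Definition 4.2.** A *conjunction system* consists of *blocks*, each containing $2^r$ variables indexed by $X$, and $J$ *gadgets*. Each gadget $g$ has two distinct blocks as its *ends*. For each end it specifies a sign in $\{+,-\}$ and an injective partial *address map* from that block to $X$. We require that distinct gadgets share at most one end, that every block is an end of some gadget, and that some address map is total.

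A *port* is a pair $(v,g)$ such that the variable $v$ has an address $\mathrm{ad}_g(v)$ at $g$. Its sign is the sign of the block of $v$ at $g$. Under an assignment $\pi$ of signs to the variables, the port is *true* if $\pi(v)$ equals its sign. The value $\mathrm{val}(\pi)$ is the number of pairs $(g,z)$ such that $g$ has two true ports with address $z$. The maximum value is $\mathrm{OPT}$.

**Lemma 4.3.** *For $x\in L$ there are $\gamma=1/\mathrm{poly}(m)$ and a conjunction system with $J=\mathrm{poly}(m)$, whose address maps and their domains have $\mathrm{poly}(m)$-size circuits, such that the following holds. If $\mathrm{val}(\pi)\ge\mathrm{OPT}-\gamma2^r$, then a $\mathrm{poly}(m)$-size circuit with oracle $\pi$ computes a convincing proof.*

*Proof.* Call $(i,z)\in[q]\times X$ an *occurrence* of the position $Q_i(z)$. The set $O_p$ of occurrences of $p$ is a disjoint union of at most $q$ subcubes. We can therefore count, rank and unrank its elements in polynomial time. Let $\kappa=\lceil\log_2(q2^r)\rceil$. For $0\le k<\kappa$, let $\sigma_k$ be the permutation of the occurrences that adds $2^k$ to the rank, cyclically within each $O_p$. Put $\gamma=1/(15\kappa)$.

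*An auxiliary graph.* The graph $\Gamma$ has the following *groups* of vertices, each forming a clique:

- $\{(i,0,z),(i,1,z)\}$, for each occurrence $(i,z)$;
- $\{(C,\lambda,z):\lambda\text{ a literal of }C\}$, for each clause $C$ of $\Phi$ and each $z\in X$.

Join $(C,\lambda,z)$ to $(i,\beta,z)$ if giving variable $i$ the value $\beta$ falsifies $\lambda$. Join $(i,\beta,z)$ to $(i',1-\beta,z')$ whenever $\sigma_k(i,z)=(i',z')$ for some $k$.

Fixing the first two coordinates defines a block. The edge set is a union of $\mathrm{poly}(m)$ partial matchings between distinct blocks, each efficiently computable in both directions. We count edges with their multiplicity in this union. Let $\alpha$ be the number of groups. A proof accepted on every $z$ gives an independent set of size $\alpha$.

*The system.* For each block of $\Gamma$, add a fresh block and a gadget between the two, with both signs $+$ and identity address maps.

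For each matching, say between $B$ and $B'$, do the following twice. Add a fresh block $B^\circ$, a gadget with ends $(B,-),(B^\circ,+)$, and a gadget with ends $(B^\circ,-),(B',-)$. If the matching joins variable $z$ of $B$ to variable $z'$ of $B'$, give address $z$ to these two variables and to variable $z$ of $B^\circ$. Other variables have no address at these two gadgets.

The requirements of Definition 4.2 hold. Let $I$ be the set of vertices of $\Gamma$ assigned $+$, and let $e(I)$ count the edges inside it. Then
$$\mathrm{val}(\pi)\le|I|+2\big(|E(\Gamma)|-e(I)\big),$$
with equality for a suitable assignment to the fresh blocks. Hence $\mathrm{OPT}\ge\alpha+2|E(\Gamma)|$, and the hypothesis on $\pi$ gives $|I|-2e(I)\ge\alpha-\gamma2^r$.

*Decoding.* At least $|I|-2e(I)$ vertices of $I$ have no neighbor in $I$. They lie in distinct groups, which we call good. So at most $\gamma2^r$ groups are bad.

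Put $\varphi(i,z)=\mathbf 1[(i,1,z)\in I]$. If all groups with last coordinate $z$ are good, then $\varphi(\cdot,z)$ satisfies $\Phi$. If the groups of the occurrences $\omega$ and $\sigma_k\omega$ are both good, then $\varphi$ agrees on them. Therefore
$$\Delta:=\sum_k\big|\{\omega:\varphi(\omega)\ne\varphi(\sigma_k\omega)\}\big|\le2\kappa\gamma2^r.$$
Let $\Delta_p$ be the contribution of $O_p$ to $\Delta$. Every cyclic shift of $O_p$ is a composition of distinct $\sigma_k$. So $\varphi$ disagrees on at most $|O_p|\Delta_p$ ordered pairs from $O_p$.

For uniform $j\in\{0,\dots,2^\kappa-1\}$, let $\Pi_j(p)$ be the value of $\varphi$ on the occurrence of $p$ with rank $j\bmod|O_p|$, or $0$ if $O_p$ is empty. Each occurrence of $p$ is selected with probability at most $2/|O_p|$. Hence for some $j$, at most $2\Delta$ occurrences have $\varphi(i,z)\ne\Pi_j(Q_i(z))$. This $\Pi_j$ is rejected on at most $(1+4\kappa)\gamma2^r\le2^r/3$ strings, and it has the required oracle circuit. ∎

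We now restate the value in terms of pairwise conflicts. Fix a finite set $Z\supseteq X$. A *slot* is either a port or a *base* $(g,z)$ with $z\in Z$. There are two kinds of *conflicts*:

- A port $(v,g)$ conflicts with the base $(g,\mathrm{ad}_g(v))$. The *class* of this conflict is $(B,g)$, where $B$ is the block of $v$.
- A positive port $(v,g)$ conflicts with a negative port $(v,h)$. The class is $(B,g,h)$.

In both cases $v$ is the *root*. A class and a root determine at most one conflict. There are at most $3J^2$ classes, so the number of conflicts is between $2^r$ and $3J^22^r$.

For a set $I$ of slots, let $\mathrm{conf}(I)$ count the conflicts inside it. Define $\pi_I(v)=+$ exactly when $I$ contains a positive port of $v$.

**Claim 4.4.** *Some conflict-free set $I^*$ has size $J|Z|+\mathrm{OPT}$. Every set $I$ of slots satisfies $\mathrm{val}(\pi_I)\ge|I|-\mathrm{conf}(I)-J|Z|$.*

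*Proof.* For $I^*$, take the true ports of an optimal assignment, and all bases that conflict with no true port.

Given $I$, delete the negative ports that conflict with a port of $I$, and the bases that conflict with a port of $I$. This removes at most $\mathrm{conf}(I)$ slots. All remaining ports are true under $\pi_I$. Each pair $(g,z)$ now accounts for at most one slot, unless it accounts for exactly two true ports. ∎

### 4.2 Step 2: From Conjunctions to a Dense Graph

We choose a pattern graph $F_0$ with an induced cycle on the vertices $0,\dots,\ell-1$, a group $Z=\mathbb Z_M^d$, and a set $S\subseteq Z$ of *directions*.

**Case (a).** Let $M=\ell=3$, $d=\lceil r\log_32\rceil$ and $S=Z$. Let $F_0=K_{t_0}$, where $t_0=d+3$.

**Case (b).** Let $F_0$ be the core of $F$, that is, a minimal subgraph to which $F$ maps homomorphically. It is not bipartite. Take a shortest odd cycle, which is induced, and let $\ell$ be its length. Let $d=\lceil\sqrt r\rceil$ and $M=\ell2^d$. Let
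$$S=\{y\in\{0,\dots,2^d-1\}^d:\|y\|^2=\rho\},$$
where $\rho$ is chosen so that $|S|\ge2^{d^2}/(d4^d)$.

In both cases $F_0$ has no isolated vertex, and every endomorphism of $F_0$ is an automorphism. Also, $y\mapsto iy$ is injective on $S$ for $1\le i<\ell$. We embed $X$ in $Z$ by base conversion.

**The host graph.** The vertices are divided into *parts*. Each part is a copy of $Z$ and has a *type* in $V(F_0)$. There is a part of type $0$ for each block, which contains its variables. For each gadget $g$ and each $1\le i<\ell$, there is a part $A_{g,i}$ of type $i$. Further parts are introduced with the edges below. Some edges are declared *free*, and all others are *fixed*.

**(E1)** For each port $(v,g)$ with address $z$, and each $y\in S$, join $v$ to $z+y\in A_{g,1}$ and to $z+(\ell-1)y\in A_{g,\ell-1}$. The *free edge of the port in direction $y$* is the first of these if the port is positive, and the second if it is negative.

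**(E2)** For all $g$, $z\in Z$, $y\in S$ and $1\le i\le\ell-2$, join $z+iy\in A_{g,i}$ to $z+(i+1)y\in A_{g,i+1}$. For $i=1$, this is the *free edge of the base $(g,z)$ in direction $y$*.

**(E3)** For each class $(B,g,h)$, add a *bridge*. It consists of $A_{g,1}$, fresh parts of types $2,\dots,\ell-2$, and $A_{h,\ell-1}$, with consecutive parts completely joined. For $\ell=3$ there are no fresh parts.

**(E4)** The types outside the cycle receive *outer* parts.

In case (b), add one part for each such type. Join it completely to all parts whose types are adjacent to its type in $F_0$.

In case (a), index the outer types by $k\in[d]$. Outer vertices of different types are always adjacent. Type $k$ has the following parts.

- For each class $(B,g,h)$ there is one part, completely joined to $B\cup A_{g,1}\cup A_{h,2}$.
- For each class $(B,g)$ and each $\xi\in\mathbb Z_3^3$ with $\xi_0+\xi_1+\xi_2=0$ there is one part. It is joined to the variables $v\in B$ with $\mathrm{ad}_g(v)_k=\xi_0$, and, for $i=1,2$, to the vertices $a\in A_{g,i}$ with $a_k=\xi_i$.

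Add isolated vertices, of type $0$, to reach the next power of two. For the rest of the paper, $V$ denotes this vertex set and $N=|V|$. The type map is a homomorphism from the host to $F_0$. Each slot has exactly $|S|$ free edges, and each free edge belongs to exactly one slot.

Let $G_0$ consist of all fixed edges and the free edges of the slots in $I^*$.

**Lemma 4.5.** *There is no homomorphism from $F_0$ to $G_0$.*

*Proof.* Composing such a homomorphism with the type map gives an automorphism of $F_0$. So $G_0$ would contain a copy of $F_0$ in which every vertex has its own type. Let $v,a_1,\dots,a_{\ell-1}$ be the copy of the cycle. The path $a_1,\dots,a_{\ell-1}$ runs along one bridge or inside one gadget.

Suppose it runs along the bridge of $(B,g,h)$. Then $v$ has ports at both $g$ and $h$. These gadgets share only the end $B$, so $v\in B$. The two cycle edges at $v$ are therefore free edges of conflicting ports.

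Suppose it runs inside a gadget $g$, and let $z=\mathrm{ad}_g(v)$. We show that $a_1=z+y$ and $a_2=z+2y$ for some $y\in S$.

In case (a), the outer vertex of type $k$ is adjacent to $v$, $a_1$ and $a_2$. It must belong to the class $(B,g)$, where $B$ is the block of $v$, so $(z+a_1+a_2)_k=0$. This holds for every $k$, which gives the assertion.

In case (b), the differences $y_1=a_1-z$ and $y_{i+1}=a_{i+1}-a_i$ lie in $S$. They satisfy
$$y_1+\dots+y_{\ell-1}=(\ell-1)y_0$$
for some $y_0\in S$. All coordinates on both sides lie in $[0,M)$, so the identity holds over the integers. The vectors have equal Euclidean norms, so strict convexity forces them all to be equal.

Thus the cycle contains free edges of the port $(v,g)$ and of the base $(g,z)$. Either way $I^*$ contains a conflict, which is a contradiction. ∎

### 4.3 Step 3: Decoding from Cut Statistics

Let $\Lambda=m$ in case (a), and $\Lambda=2^{\sqrt m}$ in case (b). We write $a\lesssim b$ for $a\le\Lambda^{O(1)}b$, where the constant depends only on $L$ and, in case (b), on $F$. The quantities $J,d,M,1/\gamma$ and the number of parts are all $\lesssim1$. Any two of $2^r,|S|,|Z|,N$ have ratio $\lesssim1$.

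**Lemma 4.6.** *There is a class $\mathcal D_0$ of $\lesssim1$ cuts, each of circuit size $\mathrm{poly}(m)$ and with its sides inside two parts of different types, such that every model $H$ with error $\varepsilon_0$ for $G_0$ satisfies*
$$\mathbb E|\mathrm{Fixed}\setminus H|\lesssim\varepsilon_0N^2,\qquad|\mathrm{Free}\cap G_0|-\mathbb E|\mathrm{Free}\cap H|\lesssim\varepsilon_0N^2.$$

*Proof.* Let $E$ be the set of host edges between two parts, and suppose it is nonempty. These edges are all free or all fixed. It suffices to ensure $|E\cap G_0|-\mathbb E|E\cap H|\lesssim\varepsilon_0N^2$ and then sum over pairs of parts.

In case (a), and for (E3) and (E4) in case (b), $E$ is a rectangle. We include it in $\mathcal D_0$.

Otherwise
$$E=\{(u,v)\in U\times U':\mathrm{lab}(v)-\mathrm{lab}(u)\in iS\},$$
where $i\in\{1,\ell-1\}$. Here $U'$ is a part, $U$ is a part or the domain of an address map, and $\mathrm{lab}$ is the element of $Z$ or the address, respectively. Define $f:\mathbb Z_M\to\mathbb Z_{\ge0}$ by $f(ij)=j^2$ for $0\le j<2^d$, and $f=\rho+1$ elsewhere. Put
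$$\Psi(u,v)=\mathbf 1_{U\times U'}(u,v)\Big(\sum_{k=1}^df\big(\mathrm{lab}(v)_k-\mathrm{lab}(u)_k\big)-\rho\Big)^2.$$
The function $\Psi$ vanishes on $E$ and is at least $1$ on the rest of $U\times U'$. So $\mathbf 1_E\ge\mathbf 1_{U\times U'}-\Psi$, with equality on the edges of $G_0$.

Expanding the square expresses $\Psi$ as a linear combination of at most $(dM^2+1)^2$ cuts, with coefficients of absolute value $\lesssim1$. Each cut prescribes at most two coordinates of $\mathrm{lab}$ on each side. Include these cuts and $U\times U'$ in $\mathcal D_0$. Then
$$\mathbb E\langle\mathbf 1_E,H\rangle\ge\mathbb E\langle\mathbf 1_{U\times U'}-\Psi,H\rangle\ge\langle\mathbf 1_E,G_0\rangle-\Lambda^{O(1)}\varepsilon_0.\qquad∎$$

**A random copy of the pattern.** Choose a uniformly random conflict, with root $v$. Choose independent uniform directions $\mathbf y=(y_g)_g$ in $S$. Form a cycle as follows.

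- For the class $(B,g)$, take $v$ and the vertices $\mathrm{ad}_g(v)+iy_g\in A_{g,i}$ for $1\le i<\ell$.
- For the class $(B,g,h)$, take $v$, the vertex $\mathrm{ad}_g(v)+y_g\in A_{g,1}$, an independent uniform vertex of each fresh bridge part, and $\mathrm{ad}_h(v)+(\ell-1)y_h\in A_{h,\ell-1}$.

For each outer type, add an independent uniform vertex from a part of that type. In case (b) there is only one such part. In case (a), use the unique part of the conflict's class that is joined to all three cycle vertices.

The result is a copy $T$ of $F_0$ in the host. It has exactly two free edges, namely those of the two conflicting slots in the directions given by $\mathbf y$.

**Claim 4.7.** *Each vertex lies in $T$ with probability $\lesssim1/N$. Each fixed edge lies in $T$ with probability $\lesssim1/N^2$.*

*Proof.* There are $\lesssim1$ classes, so it suffices to bound the contribution of one. Within a class, each root has probability at most $2^{-r}$. Given the root, every other vertex of $T$ takes any particular value with probability at most $1/|S|$. This proves the first assertion.

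Consider an edge that contains the root, or lies on the cycle of a class $(B,g)$. Such an edge determines the root, because address maps are injective. Its probability is therefore at most $2^{-r}/|S|$. For any other edge, condition on the root. Its endpoints can be ordered so that each takes a particular value with probability at most $1/|S|$, conditionally on the preceding one. Its probability is at most $1/|S|^2$. ∎

Together with Lemma 4.6, this shows that for a model $H$ with error $\varepsilon_0$, drawn independently of $T$,
$$\mathbb E\big[\text{number of fixed edges of }T\text{ missing from }H\big]\lesssim\varepsilon_0.\tag{1}$$

**Lemma 4.8.** *There is a constant $C$ for which the following holds. Let $H$ be drawn from a model with error $\varepsilon_0$ for $G_0$ against $\mathcal D_0$, and let $\tau=\Pr[T\subseteq H]$. If $\varepsilon_0+\tau\le\Lambda^{-C}$, then for some $H$ in the support, a $\mathrm{poly}(m)$-size circuit with oracle $H$ computes a convincing proof.*

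*Proof.* Let $I=I(H,\mathbf y)$ contain a slot of gadget $g$ exactly when its free edge in direction $y_g$ lies in $H$. By Lemma 4.6,
$$\mathbb E|I|=\frac{\mathbb E|\mathrm{Free}\cap H|}{|S|}\ge J|Z|+\mathrm{OPT}-\Lambda^{O(1)}\varepsilon_02^r.$$
If the conflict defining $T$ lies inside $I$, then either $T\subseteq H$ or a fixed edge of $T$ is missing. There are $\lesssim2^r$ conflicts, so (1) gives $\mathbb E\,\mathrm{conf}(I)\lesssim(\tau+\varepsilon_0)2^r$.

By Claim 4.4, for large enough $C$ some pair $(H,\mathbf y)$ has $\mathrm{val}(\pi_I)\ge\mathrm{OPT}-\gamma2^r$. With $\mathbf y$ hardwired, a $\mathrm{poly}(m)$-size circuit computes $\pi_I(v)$ from at most $J$ entries of $H$. Now apply Lemma 4.3. ∎

### 4.4 Step 4: Using Truthfulness

It remains to choose the target so that truthfulness forces $\tau$ to be small.

*Proof of Theorem 4.1(a).* Let $R$ be a power of two, to be chosen below. Let $G^*$ consist of $R$ copies of $G_0$, with all edges between different copies. By Lemma 4.5, it is $K_t$-free for
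$$t=R(t_0-1)+1.$$

Index the copies by $\mathbb F_2^{\log R}$. For every cut $U\times U'$ in $\mathcal D_0\cup\{V\times V\}$, every vector $a$, and all bits $\beta,\beta'$, include the cut with sides
$$U\times\{i:a\cdot i=\beta\}\qquad\text{and}\qquad U'\times\{j:a\cdot j=\beta'\}.$$
We have $\mathbf 1[i=j]=\mathbb E_a(-1)^{a\cdot i+a\cdot j}$. So $\mathbf 1_{U\times U'}(u,v)\mathbf 1[i=j]$ is a linear combination of these cuts whose coefficients have absolute sum at most $4$. The constant function $1$ is also one of the cuts.

Let $H$ be drawn from a $K_t$-free model with error $\varepsilon$, and let $H_i$ be its restriction to copy $i$. Two facts follow.

- For uniform $i$, the graph $H_i$ is drawn from a model of $G_0$ with error $\varepsilon_0=4R\varepsilon$.
- The expected number of non-edges of $H$ between different copies is at most $5\varepsilon R^2N^2$.

Draw independent copies $T_i$ of $T$, one in each copy of $V$. If $T_i\subseteq H_i$, let $Y_i=V(T_i)$. Otherwise let $Y_i$ be $V(T_i)$ without the common endpoint of its two free edges. This endpoint exists because the two edges lie in a triangle. The union $Y$ of the $Y_i$ has size
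$$t-1+|\{i:T_i\subseteq H_i\}|.$$

Deleting one endpoint of each non-edge in $Y$ leaves a clique of $H$, which has at most $t-1$ vertices. So $Y$ spans at least $|\{i:T_i\subseteq H_i\}|$ non-edges.

Every non-edge inside $Y_i$ is a missing fixed edge of $T_i$. By (1), the expected total number of these is $\lesssim R\cdot4R\varepsilon$. By Claim 4.7 and independence, a given pair of vertices in different copies lies in $Y$ with probability $\lesssim1/N^2$, whatever $H$ is. Writing $\tau=\Pr[T_i\subseteq H_i]$ for uniform $i$, we obtain
$$R\tau\lesssim R^2\varepsilon,\qquad\text{and hence}\qquad\varepsilon_0+\tau\lesssim R\varepsilon.$$

For $\varepsilon=t^{-1-\eta}$ we have $R\varepsilon\le R^{-\eta}$. A sufficiently large $R=m^{O(1/\eta)}$ therefore makes Lemma 4.8 applicable. It also makes the number of cuts, which is at most $4R(|\mathcal D_0|+1)$, at most $1/\varepsilon$. An entry of $H_i$ is an entry of $H$, and $n=\log(NR)=\Theta(m)$. ∎

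*Proof of Theorem 4.1(b).* Let $b$ be a power of two. Let $G^*$ be the blow-up of $G_0$ on $V\times[b]$, in which $(u,i)$ and $(v,j)$ are adjacent exactly when $uv\in G_0$. A copy of $F\supseteq F_0$ in $G^*$ would give a homomorphism from $F_0$ to $G_0$. So $G^*$ is $F$-free by Lemma 4.5. For each cut $U\times U'$ in $\mathcal D_0$, use the cut with sides $U\times[b]$ and $U'\times[b]$.

Let $H$ be drawn from an $F$-free model with error $\varepsilon$. For uniform $\mathbf j\in[b]^{V(F_0)}$, define a graph on $V$ by
$$H_{\mathbf j}(u,v)=H\big((u,j_{\mathrm{type}(u)}),(v,j_{\mathrm{type}(v)})\big).$$
The two sides of each cut in $\mathcal D_0$ have different types, so their indices are independent and uniform. Thus $H_{\mathbf j}$ is drawn from a model of $G_0$ with error $\varepsilon$.

Fix $H$ and $T$. Suppose that $\{\mathbf j:T\subseteq H_{\mathbf j}\}$ contains a product of sets of size $|V(F)|$. Then $H$ contains the $|V(F)|$-fold blow-up of $F_0$. That blow-up contains $F$, since $F$ maps homomorphically to $F_0$, and this contradicts truthfulness. Lemma 2.3 therefore gives $\tau\le b^{-c}$ for a constant $c=c(F)>0$.

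Take $b$ and $1/\varepsilon$ to be sufficiently large constant powers of $\Lambda$, rounded to powers of two. Then Lemma 4.8 applies and $|\mathcal D_0|\le1/\varepsilon$. Each entry of $H_{\mathbf j}$ is an efficiently located entry of $H$. Finally, $\varepsilon=2^{-\Theta(\sqrt m)}$ and $n=\log(Nb)=\Theta(m)$. ∎

## References

- [Alo02] N. Alon. Testing subgraphs in large graphs. *Random Structures & Algorithms*, 2002.
- [ASS09] N. Alon, A. Shapira, B. Sudakov. Additive approximation for edge-deletion problems. *Annals of Mathematics*, 2009.
- [AT10] T. Austin, T. Tao. Testability and repair of hereditary hypergraph properties. *Random Structures & Algorithms*, 2010.
- [Beh46] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- [BV14] E. Ben-Sasson, E. Viola. Short PCPs with projection queries. *ICALP*, 2014. ECCC TR14-017.
- [CCL18] Y.-H. Chen, K.-M. Chung, J.-J. Liao. On the complexity of simulating auxiliary input. *EUROCRYPT*, 2018.
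- [CS26] G. Carenini, C. Seth. Testing implies distance estimation with polynomial loss. arXiv:2611.04276, 2026.
- [Erd64] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 1964.
- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- [FZ22] J. Fox, Y. Zhao. Removal lemmas and approximate homomorphisms. *Combinatorics, Probability and Computing*, 2022.
- [GGN10] O. Goldreich, S. Goldwasser, A. Nussboim. On the implementation of huge random objects. *SIAM Journal on Computing*, 2010.
- [GGR98] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.
- [HLR23] L. Hu, I. Livni-Navon, O. Reingold. Generative models of huge objects. arXiv:2302.12823, 2023.
- [IKW02] R. Impagliazzo, V. Kabanets, A. Wigderson. In search of an easy witness: exponential time vs. probabilistic polynomial time. *JCSS*, 2002.
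- [IW97] R. Impagliazzo, A. Wigderson. P = BPP if E requires exponential circuits: derandomizing the XOR lemma. *STOC*, 1997.
- [Kar72] R. Karp. Reducibility among combinatorial problems. *Complexity of Computer Computations*, 1972.
- [LTW11] C.-J. Lu, S.-C. Tsai, H.-L. Wu. Complexity of hard-core set proofs. *Computational Complexity*, 2011.
- [PY91] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- [RS78] I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Combinatorics (Keszthely, 1976)*, 1978.
- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- [UV11] J. Ullman, S. Vadhan. PCPs and the hardness of generating private synthetic data. *TCC*, 2011.
- [Wil13] R. Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM Journal on Computing*, 2013.
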